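\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{assV}{Assumption (V)}
\newtheorem*{assJ}{Assumption (J)}
\newtheorem*{assN}{Assumption (N)}
\newtheorem*{assP}{Assumption (P)}
\newcommand{\kk}{\mathsf k}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\tE}{\widetilde E_a}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Bayesian Inference on Integrated Volatility under Misspecified Stochastic Volatility Priors: the Exact Bias and the 3/2 Model}
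\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian analyses of asset returns usually place a diffusion prior, such as the Heston or the log-normal model, on the variance path. We determine the high-frequency behavior of the resulting posterior when that model is wrong. The log-price is an It\^o semimartingale with continuous stochastic volatility, leverage and jumps of activity less than one, observed with or without Gaussian microstructure noise. We prove that the posterior of the integrated variance is asymptotically normal in total variation, with the efficient variance, but that its center has an explicit bias of the same order as its standard deviation. Learning the volatility of volatility from the data does not remove this bias. Among priors with diffusion coefficient proportional to $s(v)$, credible intervals have nominal coverage for every true volatility process if and only if $s(v)\propto v^{3/2}$ in the presence of noise, and if and only if $s(v)\propto v^2$ in its absence. Fitting the 3/2 model on purpose therefore gives efficient model-free inference from noisy data, with no recentering or tempering. We also find the bias, and the unique valid coefficient $s$, for other integrated functionals of the variance.
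\end{abstract}

\textit{MSC 2020 subject classifications}: Primary 62M09; secondary 62F15, 62G20.

\textit{Keywords and phrases}: Bernstein--von Mises theorem, stochastic volatility, misspecification, microstructure noise, It\^o semimartingales, Stein's method

\section{Introduction}\label{sec:intro}

Models that treat volatility as a hidden diffusion are a standard tool of financial econometrics. They are often fitted by Bayesian methods, because Markov chain Monte Carlo handles the hidden path well \cite{JPR,KSC,EJP}. The spot variance receives a prior of the form
\begin{equation}\label{prior}
dv_t=\mu(a,v_t)\,dt+a\,s(v_t)\,d\widetilde W_t ,
\end{equation}
where $\widetilde W$ is a Wiener process and the volatility of volatility $a$ has a prior of its own. The choices $s(v)=v^{1/2}$, $s(v)=v$ and $s(v)=v^{3/2}$ correspond to the Heston, log-normal and 3/2 models \cite{Heston,Lewis}. None of them is believed to hold exactly. A safer description of the log-price is
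\begin{equation}\label{model}
X_t=X_0+\int_0^t b_u\,du+\int_0^t\sqrt{c_u}\,dW_u+J_t ,
\end{equation}
where the drift $b$, the variance $c$ and the jump part $J$ are left unspecified. At high frequency, one observes $X$ with microstructure noise,
\begin{equation}\label{obs}
Y_{t_j}=X_{t_j}+\varepsilon_j,\qquad t_j=j/n,\quad j=0,\dots,n .
\end{equation}
We ask whether the credible intervals that \eqref{prior} produces for the integrated variance $\int_0^1c_t\,dt$ can be trusted under \eqref{model}--\eqref{obs}.

The frequentist benchmark is well understood. Without noise, the optimal rate is $n^{-1/2}$ and the efficient variance is $2\int c_t^2dt$ \cite{CDG}, and jumps can be removed by thresholding \cite{Mancini}. With Gaussian noise of variance $\sigma_\varepsilon^2$, the rate is $n^{-1/4}$. The bound $8\sigma_\varepsilon\int c_t^{3/2}dt$ was found in \cite{GJ} for parametric and in \cite{Reiss} for nonparametric deterministic volatility, and it is attained under stochastic volatility by a spectral estimator \cite{AB}. Nonlinear functionals of $c$ were treated without noise in \cite{JR13,JR15}.

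Much less is known about posteriors. Contraction rates for histogram priors without noise are obtained in \cite{GMSS20}. Bayesian procedures for time-varying volatility with noise are developed in \cite{DRW,GMSS23} and assessed numerically. Bernstein--von Mises (BvM) theorems were proved by Martin, Ouyang and Domagni \cite{Martin} for finitely many jumps, and by Wang, Figueroa-L\'opez and Kuffner \cite{WFK} for infinite jump activity and noise. These two papers use a deliberately wrong likelihood with constant volatility. They then shift and temper the posterior so that it reproduces the center and variance of an external frequentist estimator. The case of stochastic volatility together with noise is left open in \cite[\S8]{WFK}. To our knowledge, no limit theorem of BvM type is available for the models \eqref{prior} themselves.

In this paper we take from \cite{Martin,WFK} the idea of misspecifying a model on purpose, and apply it to the volatility dynamics. There are three contributions. First, we find the limit of the posterior of $\int F(v_t)dt$ for smooth monotone $F$, under every prior \eqref{prior} restricted to a compact range of variances. The limit is normal, and for the integrated variance it has the efficient variance. Its center, however, is displaced by an explicit term of the same order as its standard deviation. Second, we show that this displacement survives when $a$ is learned from the data, so that Heston and log-normal credible intervals undercover when the true dynamics differ from the assumed ones. Third, we show that for each $F$ exactly one coefficient $s$, up to scale, makes the displacement vanish for all true processes. For the integrated variance under noise, it is the coefficient of the 3/2 model. This gives a posterior that is valid and efficient under stochastic volatility, leverage, jumps and noise together, and that needs no external volatility estimator.

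It is known that a nonparametric prior can bias the posterior of a smooth functional \cite{Castillo,CR}. The general theory of \cite{CR} gives conditions under which second-order terms are negligible. Here they are not negligible, and the work consists in computing them. Our last step uses Stein's method, which Rosa \cite{Rosa} brought to semiparametric BvM theory for priors of finite, growing dimension; he also identified a divergence term as a source of bias. Two further results are close in spirit. A bias involving the volatility of volatility appears in \cite{JR15} for plug-in estimators of nonlinear functionals. In one-parameter models, Hartigan \cite{Hartigan} showed that a prior density proportional to the Fisher information removes the leading bias of the posterior mean. For linear $F$, our characterization is a path-space counterpart of his.

The model and assumptions are in \S\ref{sec:setup}. We explain in \S\ref{sec:compare} what changes when volatility is no longer constant. The working model is defined in \S\ref{sec:mis}. The limit theorem is stated in \S\ref{sec:bvm}, and the valid priors are characterized in \S\ref{sec:correct}. We conclude in \S\ref{sec:concl}. The proof of the limit theorem occupies the Appendix.

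\section{Model setup}\label{sec:setup}

The process \eqref{model} is defined on $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},P)$, which carries independent Wiener processes $W$ and $W'$. We write $\Delta_jU=U_{t_j}-U_{t_{j-1}}$ for increments and $\Delta U_t$ for jumps.

\begin{assV}
The variance is positive and satisfies
$dc_t=\tilde b_t\,dt+\tilde\sigma_t\,dW_t+\tilde\sigma'_t\,dW'_t$.
The processes $b,\tilde b$ are progressively measurable and locally bounded, and $\tilde\sigma,\tilde\sigma'$ are adapted and c\`adl\`ag. We put $\gamma_t^2=\tilde\sigma_t^2+\tilde\sigma_t'^2$.
\end{assV}

\begin{assJ}
We have $J_t=\sum_{u\le t}\Delta J_u$, and the jump measure of $J$ has compensator $\nu_t(dx)\,dt$. For some $r\in(0,1)$, the process $\int(|x|^r\wedge1)\,\nu_t(dx)$ is locally bounded.
\end{assJ}

\begin{assN}
The $\varepsilon_j$ are i.i.d.\ $\mathcal N(0,\sigma_\varepsilon^2)$ and independent of $\mathcal F$. Either $\sigma_\varepsilon$ is known to be zero, or it is positive and unknown.
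\end{assN}

We treat the two cases together, by means of an effective sample size $N$ and a Fisher information $I(\theta)\propto\theta^{-p}$:
\begin{equation}\label{cases}
\begin{array}{llll}
N=n, & I(\theta)=(2\theta^2)^{-1}, & p=2, & \text{if }\sigma_\varepsilon=0,\\[2pt]
N=\sqrt n,\quad & I(\theta)=(8\sigma_\varepsilon\theta^{3/2})^{-1},\quad & p=3/2,\quad & \text{if }\sigma_\varepsilon>0 .
\end{array}
\end{equation}
As in \cite{WFK}, the statistician fixes a range of variances $\Theta=(\underline\theta,\overline\theta)$, with $0<\underline\theta<\overline\theta<\infty$. Our results hold on the event $\Omega_\Theta=\{c_t\in\Theta\text{ for all }t\in[0,1]\}$. Let $F$ be smooth on $\overline\Theta$, with nowhere vanishing derivative. The target is
\[
\psi^*=\psi(c),\qquad\text{where }\psi(v)=\int_0^1F(v_t)\,dt .
\]

\begin{remark}
The variance need not be Markov. It may be correlated with the price, and the jumps may depend on both. The L\'evy model of \cite{WFK} is the special case $\gamma\equiv0$ with L\'evy jumps, and no moment of the large jumps is needed here.
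\end{remark}

\section{Comparison with constant volatility models}\label{sec:compare}

\subsection{An illustration}

When volatility is constant, every smooth prior gives the same limit. The following informal argument suggests why this changes for a prior on paths. Suppose that there is no noise and no jump, and give the $j$th return the variance $v_j/n$. If the same small constant is added to all the precisions $1/v_j$, the log likelihood changes at the rate
\[
\frac n2\Big(\frac1n\sum_jv_j-\sum_j(\Delta_jX)^2\Big).
\]
So a prior that is nearly invariant under this move ties the integrated variance to the realized variance. The move is the flow $\dot v=-v^2$. It changes the quadratic variation prescribed by \eqref{prior}, and hence produces a singular measure, unless $s(v)\propto v^2$. Under noise, the corresponding flow is $\dot v\propto1/I(v)\propto v^{3/2}$.

\subsection{Theoretical challenges}

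Both the true path and the prior paths have regularity $1/2$, so the posterior contracts at the rate $N^{-1/4}$. Terms that are quadratic in the error of the path are therefore of order $N^{-1/2}$, exactly the order of the posterior spread of $\psi$. They must all be evaluated.

This raises two further difficulties. Expanding the likelihood requires contraction in the supremum norm. That does not follow from a global prior-mass argument, since a spike of height one and width $N^{-1/2}$ has a cost of the same order $\sqrt N$ as fitting the whole path. We use a maximum principle instead. Moreover, under noise the likelihood is not a product, and the sine transform of \cite{GJ,WFK} does not diagonalize it when the variance varies. We show that the symmetry of the Hessian cancels the leading nonlocal term of the score.

\section{The misspecified model}\label{sec:mis}

\subsection{Likelihood function}

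The working model ignores drift, jumps and leverage. For a variance path $v$, put $v_{(j)}=n\int_{t_{j-1}}^{t_j}v_t\,dt$. The vector of returns $\Delta\mathbf Y=(\Delta_jY)_{1\le j\le n}$ is treated as centered Gaussian with covariance
\[
\Sigma_v=n^{-1}\diag(v_{(1)},\dots,v_{(n)})+\hat\sigma_\varepsilon^2\mathbf A ,
\]
where $\mathbf A$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it. We take $\hat\sigma_\varepsilon^2=0$ if $\sigma_\varepsilon=0$, and otherwise follow \cite{WFK} in taking $\hat\sigma_\varepsilon^2=(2n)^{-1}\sum_j(\Delta_jY)^2$.

To guard against jumps, the returns are winsorized once. Let $T_n$ clip each coordinate of a vector at $\pm\sqrt N\log n$, and let $\Sigma_1$ correspond to $v\equiv1$. We set
\begin{equation}\label{lik}
\tilde\xi=\Sigma_1T_n(\Sigma_1^{-1}\Delta\mathbf Y),\qquad
\ell_n(v)=-\tfrac12\log\det\Sigma_v-\tfrac12\,\tilde\xi^{\top}\Sigma_v^{-1}\tilde\xi .
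\end{equation}
Without noise, this clips the returns at $\pm n^{-1/2}\log n$, a variant of the threshold in \cite{Mancini}. If $J=0$, then $\tilde\xi=\Delta\mathbf Y$ with probability tending to one, so our results also cover the ordinary, unclipped likelihood.

\subsection{Prior and posterior}

\begin{assP}
The parameter $a$ has a law $\pi$ with support $[\underline a,\overline a]\subset(0,\infty)$, where $\underline a=\overline a$ is allowed. Given $a$, the path $v$ solves \eqref{prior}. The functions $\mu$, $s$ and the density of $v_0$ are smooth on $[\underline a,\overline a]\times\overline\Theta$, and the last two are positive there. The prior $\Pi$ is the law of $(a,v)$ conditioned on $v$ not leaving $\Theta$.
\end{assP}

The prior does not depend on $n$. The posterior is $\Pi_n(da,dv)\propto e^{\ell_n(v)}\,\Pi(da,dv)$. We denote by $\Pi_n^\psi$ the posterior law of $\psi(v)$, and by $\tilde\psi_n$ a median of $\Pi_n^\psi$.

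\section{Bernstein--von Mises theorem}\label{sec:bvm}

Let $a_*$ be the point of $[\underline a,\overline a]$ nearest to $a_0\ge0$, where
\begin{equation}\label{astar}
a_0^2=\frac{\int_0^1\sqrt{I(c_t)}\,\gamma_t^2/s(c_t)\,dt}{\int_0^1\sqrt{I(c_t)}\,s(c_t)\,dt}.
\end{equation}
Define
\begin{equation}\label{beta}
\cV=\int_0^1\frac{F'(c_t)^2}{I(c_t)}\,dt,\qquad
\beta(\theta)=\frac{F'(\theta)}{I(\theta)}\,\frac{d}{d\theta}\log\frac{|F'(\theta)|^{3/2}}{I(\theta)s(\theta)},
\end{equation}
and
\begin{equation}\label{bias}
B=\frac14\int_0^1\beta(c_t)\sqrt{I(c_t)}\left(a_*s(c_t)-\frac{\gamma_t^2}{a_*s(c_t)}\right)dt .
\end{equation}
Our main result is the following, where $TV$ is the total variation distance.

\begin{thm}\label{main}
Suppose that \textup{(V)}, \textup{(J)}, \textup{(N)} and \textup{(P)} hold. Then, on $\Omega_\Theta$ and as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\Pi_n(|a-a_*|>\epsilon)\stackrel{P}{\to}0$ for every $\epsilon>0$;
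\item[(ii)] $TV\big(\Pi_n^\psi,\ \mathcal N(\tilde\psi_n,\cV/N)\big)\stackrel{P}{\to}0$;
\item[(iii)] $\sqrt N(\tilde\psi_n-\psi^*)$ converges $\mathcal F$-stably in law to $B+\sqrt{\cV}\,\mathcal Z$, where $\mathcal Z$ is standard normal and independent of $\mathcal F$.
\end{enumerate}
\end{thm}

The integrand in \eqref{bias} has two essential factors. The function $\beta$ depends only on the prior and the target. The last factor compares the fitted volatility of variance $a_*s(c_t)$ with the true one, $\gamma_t$. In particular, $B=0$ whenever $\gamma_t=as(c_t)$ for some $a\in[\underline a,\overline a]$, so the usual BvM theorem holds when the diffusion coefficient is correctly specified. The drifts, the leverage and the jumps play no role in the limit.

Let $CI_{n,\alpha}$ be the equal-tailed credible interval of level $1-\alpha$. Let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\alpha/2)$.

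\begin{cor}\label{cover}
Under the conditions of Theorem~\ref{main}, if $P(\Omega_\Theta)>0$, then
\[
P(\psi^*\in CI_{n,\alpha}\mid\Omega_\Theta)\to
E\big[\Phi(z-B/\sqrt{\cV})-\Phi(-z-B/\sqrt{\cV})\,\big|\,\Omega_\Theta\big].
\]
The limit equals $1-\alpha$ if $B=0$ a.s.\ on $\Omega_\Theta$, and it is strictly smaller otherwise.
\end{cor}

\begin{proof}
By (ii), the endpoints of the interval are $\tilde\psi_n\pm z\sqrt{\cV/N}+o_P(N^{-1/2})$. Now apply (iii), and note that $x\mapsto\Phi(z-x)-\Phi(-z-x)$ has its only maximum at $0$.
\end{proof}

\begin{remark}
Take $F(\theta)=\theta$, a constant true variance, and a log-normal prior with fixed $a$. Then $B/\sqrt{\cV}$ equals $a/4$ without noise and $a/8$ with noise. A nominal 95\% interval has coverage about 83\% when this ratio is $1$, and about 48\% when it is $2$. Since the horizon has been scaled to one, $a$ grows like the square root of the observation period. The effect is thus small over short periods and can be arbitrarily large over long ones.
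\end{remark}

\section{Correcting for misspecification}\label{sec:correct}

\subsection{Correction by the choice of prior}

The true $\gamma$ is unknown, but the factor $\beta$ is under the statistician's control.

\begin{thm}\label{iff}
Fix $\alpha\in(0,1)$, $\sigma_\varepsilon\ge0$, and a prior satisfying \textup{(P)}. The following are equivalent.
\begin{enumerate}
\item[(a)] $P(\psi^*\in CI_{n,\alpha}\mid\Omega_\Theta)\to1-\alpha$ for every model that satisfies \textup{(V)}, \textup{(J)}, \textup{(N)} and $P(\Omega_\Theta)>0$.
\item[(b)] The same convergence holds for $X=\sqrt\theta\,W$, for every $\theta\in\Theta$.
\item[(c)] $s(\theta)$ is proportional to $\theta^p|F'(\theta)|^{3/2}$ on $\Theta$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition (c) says that $\beta\equiv0$, so it implies (a) by Corollary~\ref{cover}. Clearly (a) implies (b). For $X=\sqrt\theta\,W$, we have $B=\frac14\beta(\theta)\sqrt{I(\theta)}\,\underline a\,s(\theta)$, so (b) forces $\beta\equiv0$.
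\end{proof}

\begin{cor}\label{threehalves}
Let $F(\theta)=\theta$ and $\sigma_\varepsilon>0$. If $s(v)=v^{3/2}$, then, on $\Omega_\Theta$,
\[
TV\Big(\Pi_n^\psi,\ \mathcal N\big(\tilde\psi_n,\ \cV n^{-1/2}\big)\Big)\stackrel{P}{\to}0,\qquad
\cV=8\sigma_\varepsilon\int_0^1c_t^{3/2}dt,
\]
and $n^{1/4}(\tilde\psi_n-\int_0^1c_t\,dt)\to\sqrt{\cV}\,\mathcal Z$ stably in law. Up to scale, no other coefficient $s$ has this property for all true processes. If $\sigma_\varepsilon=0$, the same holds with $s(v)=v^2$, $\cV=2\int_0^1c_t^2dt$, and $n$ in place of $\sqrt n$.
\end{cor}

These variances are the efficiency bounds recalled in \S\ref{sec:intro}. In the noisy L\'evy model, the adjusted posterior of \cite{WFK} inherits the variance of a pre-averaging estimator, whereas the 3/2 posterior attains the parametric bound of \cite{GJ}.

The valid prior depends on the target. For $F(\theta)=\theta^j$, it has $s(v)=v^{p+3(j-1)/2}$. Hence no prior of the form \eqref{prior} is valid in the sense of (a) for both the integrated variance and the quarticity.

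\subsection{Learning the volatility of volatility is not enough}

In (b), the best-fitting value $a_0=0$ lies outside the support of $\pi$. The next result shows that the bias remains when the prior allows $a$ to reach its best-fitting value.

\begin{cor}\label{cev}
Let $F(\theta)=\theta$ and $s(v)=v^m$, and suppose that the true variance has $\gamma_t=\bar\gamma\,c_t^{m_0}$ for a constant $\bar\gamma>0$. Almost surely on $\Omega_\Theta\cap\{\underline a\le a_0\le\overline a\}$,
\[
\operatorname{sgn}B=\operatorname{sgn}\{(p-m)(m-m_0)\}.
\]
\end{cor}

\begin{proof}
Give $[0,1]$ the probability density proportional to $s(c_t)\sqrt{I(c_t)}$. Then $a_*^2=a_0^2$ is the mean of $\gamma_t^2/s(c_t)^2=\bar\gamma^2c_t^{2(m_0-m)}$. Also, $\beta(\theta)$ is a positive multiple of $(p-m)\theta^{p-1}$. So $B$ is a positive multiple of $-(p-m)\operatorname{Cov}(c^{p-1},c^{2(m_0-m)})$. The path of $c$ is a.s.\ nonconstant, so this covariance has the sign of $m_0-m$.
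\end{proof}

There are thus exactly two unbiased power priors: the true one, $m=m_0$, and $m=p$. For example, a Heston prior underestimates the integrated variance of a log-normal volatility, and a log-normal prior overestimates that of a Heston volatility.

\section{Conclusion}\label{sec:concl}

We have found the high-frequency limit of the posterior of integrated volatility functionals under diffusion priors. A wrong volatility model leaves the posterior spread correct, but moves the center by an amount comparable to that spread. Under microstructure noise, the 3/2 model is the only one for which inference on the integrated variance is unaffected, whatever the true dynamics. This is a reason to fit it even when it is known to be false.

The results assume Gaussian noise, a continuous semimartingale variance, and a prior restricted to a compact range. We do not know whether Corollary~\ref{threehalves} extends to rough volatility or to volatility with jumps.

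\appendix

\section{The likelihood function}\label{app:lik}

\subsection{Conventions}

Theorem~\ref{main} concerns convergence in probability and stable convergence. By localization \cite[\S4.4.1]{JP}, we may assume that $c$ stays in a compact subset of $\Theta$, and that $b$, $\tilde b$, $\tilde\sigma$, $\tilde\sigma'$, $\int(|x|^r\wedge1)\nu_t(dx)$ and $\sum_u|\Delta J_u|$ are bounded. By Girsanov's theorem, we may also assume $b=0$. The density process is continuous and $\mathcal F$-measurable, so it changes neither $\nu$ nor the noise.

Put $\tau=\sigma_\varepsilon^2$. We realize the noise as $\varepsilon_j=\sqrt{n\tau}\,\Delta_jW''$, $0\le j\le n$, where $t_{-1}=-1/n$ and $W''$ is a Wiener process on $[-1,1]$ independent of $\mathcal F$. Let $\cG_t=\mathcal F_{t\vee0}\vee\sigma(W''_u:u\le t)$.

The positive constants $C$ and $\lambda$ may change from line to line. We write $A\prec A'$, or $A=\Op(A')$, if for every $\epsilon>0$, with probability tending to one, $|A|\le N^\epsilon A'$ simultaneously for all values of the free variables (times, intervals, paths and parameters). If there are polynomially many such values, this follows from $\|A\|_{L^q}\le C_qA'$ for all $q$, by Markov's inequality. When we use this criterion, real variables are handled by a polynomially fine grid, as the derivatives in them are polynomially bounded. By Kolmogorov's criterion,
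\begin{equation}\label{holder}
c_t-c_u\prec(|t-u|+N^{-1})^{1/2}.
\end{equation}
Throughout, $\Lambda$ is an interval, $Q$ is a fixed smooth function, and integrals without limits are over $[0,1]$ unless the integrand indicates otherwise. Finally,
\[
\kk(t,u)=Ne^{-\lambda N|t-u|},\qquad\varrho=N^{-1}\log^2n .
\]

\subsection{The score is local}

In this appendix, paths $v$ and levels $\theta$ take values in an arbitrary fixed compact subset of $(0,\infty)$. Let $\xi_j=\Delta_j(Y-J)$, and put
\[
R^v=\big(\diag(v_{(j)})+n\tau\mathbf A\big)^{-1},\qquad w^v=nR^v\xi .
\]
For $t\in(t_{i-1},t_i]$ and $u\in(t_{j-1},t_j]$, we write $w_t^v=w_i^v$ and $R^v(t,u)=nR^v_{ij}$. Define
\[
S_t[v]=\tfrac12\{(w_t^v)^2-R^v(t,t)\},
\]
and let $S_t(\theta)$ be its value at the constant path $\theta$. Let $\hat S_t[v]$ be the same expression with $(\hat\sigma_\varepsilon^2,\tilde\xi)$ in place of $(\tau,\xi)$. The derivative of $\ell_n$ at $v$ in a direction $U$ is $\int U_t\hat S_t[v]\,dt$.

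If $\tau=0$, the matrix $R^v$ is diagonal. If $\tau>0$, the method of images gives
\[
R^\theta_{ij}=\frac{1}{\sqrt{\theta^2+4n\tau\theta}}\sum_{l\in\mathbb Z}\big(x^{|i-j+2l(n+1)|}-x^{|i+j+2l(n+1)|}\big),
\qquad x+\frac1x=2+\frac{\theta}{n\tau},\quad 0<x<1 .
\]
As the inverse of an M-matrix, $R^v$ is entrywise nonnegative and decreasing in $v$. Using also $\partial_\theta R^\theta=-(R^\theta)^2$, we obtain in both cases
\begin{equation}\label{Rbound}
0\le R^v(t,u)\le C\kk(t,u),\qquad
\tfrac12\int R^\theta(t,u)^2du=NI(\theta)+O\big(1+\kk(t,0)+\kk(t,1)\big).
\end{equation}
The second relation may be differentiated in $\theta$.

Let $M=(\int_0^{\cdot}\sqrt{c}\,dW,\ W'')$. Summation by parts gives $w_t^\theta=\int\phi_t^\theta(u)\cdot dM_u$, where
\[
\phi_t^\theta(u)=\big(nR^\theta_{ij},\ n\sqrt{n\tau}\,(R^\theta_{ij}-R^\theta_{i,j+1})\big),\qquad0\le j\le n,
\]
and $R^\theta_{i0}=R^\theta_{i,n+1}=0$. The explicit formula shows that $\phi_t^\theta(u)$ and its derivatives in $\theta$ are bounded by $C\kk(t,u)$. Since $\int\kk(t,u)^2du\le CN$, the exponential martingale inequality gives $\|w^1\|_\infty=O_P(\sqrt{N\log n})$. The resolvent identity
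\begin{equation}\label{resolvent}
R^v=R^1+R^v\diag(1-v_{(j)})R^1
\end{equation}
then yields $w^v_t\prec\sqrt N$, uniformly over all paths.

\begin{lem}\label{local}
\textup{(i)} We have $S_t[v]\prec N$ and $\partial_\theta^jS_t(\theta)\prec N$ for each $j$. Moreover,
\[
S_t[v]-S_t(\theta)\prec1+N\sup_{|u-t|\le\varrho}|v_u-\theta| .
\]
\textup{(ii)} If $|v_t-v_u|\le\cR\,(|t-u|+N^{-1})^{1/2}$ for all $t,u$, then
$\int Q(v_t)\{S_t[v]-S_t(v_t)\}\,dt\prec\cR^2$.
\end{lem}

\begin{proof}
The derivatives of $R^v(t,u)$ and $w_t^v$ in a direction $U$ are $-\int R^v(t,u')U_{u'}R^v(u',u)\,du'$ and $-\int R^v(t,u)U_uw_u^v\,du$. So the derivative of $S_t[v]$ is $\int H^v(t,u)U_u\,du$, where
\[
H^v(t,u)=\tfrac12R^v(t,u)^2-w_t^vR^v(t,u)w_u^v\prec N\kk(t,u).
\]
These formulas give (i). They also show that the derivative of $H^v(t,u)$ in the direction $U$ is $\Op\big(N\kk(t,u)\int\kk(t,u')|U_{u'}|\,du'\big)$. Expanding around the constant path $v_t$ therefore gives
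\[
S_t[v]-S_t(v_t)=\int H^{v_t}(t,u)(v_u-v_t)\,du+\Op(\cR^2).
\]
The kernel $H^\theta$ is symmetric. After multiplication by $Q(v_t)$ and integration, the first term thus becomes
\[
\frac12\iint\{Q(v_t)H^{v_t}(t,u)-Q(v_u)H^{v_u}(t,u)\}(v_u-v_t)\,du\,dt
\prec N\iint\kk(t,u)(v_u-v_t)^2\,du\,dt\le C\cR^2.\qedhere
\]
\end{proof}

The next lemma disposes of the jumps and of the estimated noise variance.

\begin{lem}\label{jumps}
There is a process $\cE_t\ge1$ such that $\hat S_t[v]-S_t[v]\prec N\wedge\cE_t$ and $\int_\Lambda\cE_t\,dt\prec1+N^{r/2}|\Lambda|$.
\end{lem}

\begin{proof}
Put $\mathcal J(\Lambda)=\sum_{u\in\Lambda}(\sqrt N|\Delta J_u|\wedge1)$ and $\cE_t=1+N\mathcal J([t-\varrho,t+\varrho])$. The summands of $\mathcal J$ are at most $1$, and its compensator has density at most $CN^{r/2}$. So $Ee^{\mathcal J(\Lambda)}\le\exp(CN^{r/2}|\Lambda|)$, and $\mathcal J(\Lambda)\prec1+N^{r/2}|\Lambda|$ by monotonicity in $\Lambda$. This gives the second claim.

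If $\tau>0$, then $x=\tau/\hat\sigma_\varepsilon^2$ equals $1+O_P(N^{-1})$, because $\sum_j(\Delta_jX)^2=O_P(1)$. Replacing $\tau$ by $\hat\sigma_\varepsilon^2$ turns $R^v$ into $xR^{xv}$. This changes $w_t^v$ by $\Op(N^{-1/2})$ and $R^v(t,t)$ by $\Op(1)$. In particular, $T_n$ leaves $\Sigma_1^{-1}\xi$ unchanged with probability tending to one. On that event,
\[
\big|\Sigma_1^{-1}(\tilde\xi-\xi)\big|_t\le\min\Big\{2\sqrt N\log n,\ C\sum_u\kk(t,u)|\Delta J_u|\Big\}
\prec N^{-1/2}+\sqrt N\,\mathcal J([t-\varrho/2,t+\varrho/2]).
\]
By \eqref{resolvent}, $|\Sigma_v^{-1}(\tilde\xi-\xi)|_t\prec\sqrt N\wedge(N^{-1/2}\cE_t)$ for all $v$. The first claim follows, since $w^v\prec\sqrt N$.
\end{proof}

\subsection{Fluctuations of the score}

Define $Z_t(\theta)$ by
\begin{equation}\label{Zdef}
S_t(\theta)=I(\theta)\{N(c_t-\theta)+Z_t(\theta)\}.
\end{equation}
Let $K=\lceil N^{2/3}\rceil$, and call the intervals $\Lambda_k=((k-1)/K,k/K]$ \emph{blocks}. For $t\in\Lambda_k$, put $\bar c_t=\bar c_{(k)}=c_{(k-2)^+/K}$. Thus $c_t-\bar c_t\prec N^{-1/3}$.

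\begin{lem}\label{noise}
\textup{(i)} For each $j$, we have $\partial_\theta^jZ_t(\theta)\prec N$ and $\int_\Lambda\partial_\theta^jZ_t(\theta)\,dt\prec1+\sqrt{N|\Lambda|}$.

\textup{(ii)} For $j=1,2$,
\[
\int_{\Lambda_k}\partial_\theta^{j-1}Z_t(\bar c_t)\,dt=\sqrt{N/K}\;m_k^j+\Op(1).
\]
Conditionally on $\cG_{(k-1)/K}$, the variables $m_k^1,m_k^2$ are double Wiener integrals of $(W,W'')$ over $\Lambda_k$, with bounded moments. Uniformly in $k$, the conditional variance of $m_k^1$ is $1/I(\bar c_{(k)})+o(1)$, and the conditional covariance of $m_k^1$ and $m_k^2$ is $o(1)$.

\textup{(iii)} $N^{-1/2}\int F'(\bar c_t)Z_t(\bar c_t)\,dt\to\sqrt{\cV}\,\mathcal Z$ stably in law.
\end{lem}

\begin{proof}
The pointwise bound is contained in Lemma~\ref{local}. Put
\[
D_t^\theta=\iint_{u'<u}(\phi_t^\theta(u')\cdot dM_{u'})\,(\phi_t^\theta(u)\cdot dM_u).
\]
If $c$ were identically $\theta$, the variance of $w_t^\theta$ would be $R^\theta(t,t)$. So It\^o's formula gives $S_t(\theta)=D_t^\theta+\frac12\int R^\theta(t,u)^2(c_u-\theta)\,du$. By \eqref{Rbound},
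\begin{equation}\label{Zdec}
I(\theta)Z_t(\theta)=D_t^\theta+\tfrac12\int R^\theta(t,u)^2(c_u-c_t)\,du+O\big(1+\kk(t,0)+\kk(t,1)\big).
\end{equation}
The last term has $L^1([0,1])$ norm $O(1)$. When the middle term is integrated over $t\in\Lambda$, the pairs with $u\in\Lambda$ cancel by antisymmetry. The rest is $\Op(N^{-1/2})$, by \eqref{holder}.

Next, $\int_\Lambda D_t^\theta\,dt$ is an iterated integral whose deterministic kernel is bounded by $C\kk(u,u')e^{-\lambda N\dist(u,\Lambda)}$. This kernel has squared $L^2$ norm at most $C(1+N|\Lambda|)$, and its part outside $\Lambda\times\Lambda$ has $L^2$ norm $O(1)$. By the Burkholder--Davis--Gundy and Minkowski inequalities, the $L^q$ norm of an iterated integral against $M$ is at most $C_q$ times the $L^2$ norm of its kernel. All of this applies to the derivatives in $\theta$ as well, which proves (i).

For (ii), take the kernel of $\partial_\theta^{j-1}\{I(\theta)^{-1}\int_{\Lambda_k}D_t^\theta dt\}$ at $\theta=\bar c_{(k)}$ and restrict it to $\Lambda_k\times\Lambda_k$. Define $\sqrt{N/K}\,m_k^j$ as its iterated integral against $(\sqrt{\bar c_{(k)}}\,W,W'')$. The part of the original kernel outside $(\Lambda_{k-1}\cup\Lambda_k\cup\Lambda_{k+1})^2$ contributes less than any power of $N$, uniformly in $\theta$. The remaining error $\delta_k$, caused by restricting the kernel and freezing $c$, satisfies $\|\delta_k\|_{L^q}\le C_q(1+\sqrt N/K)$. It is $\cG_{(k+1)/K}$-measurable, and centered given $\cG_{(k-2)/K}$.

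The conditional covariances can now be computed in the Gaussian model $c\equiv\theta$, since restricting the kernels changes them by $o(1)$. There $\operatorname{Cov}(w_t^\theta,w_u^{\theta'})=R^{\theta'}(t,u)$, and so $\operatorname{Cov}(D_t^\theta,D_u^{\theta'})=\frac12R^{\theta'}(t,u)^2$. By \eqref{Rbound},
\[
\operatorname{Cov}\Big(\int_{\Lambda_k}\frac{D_t^\theta}{I(\theta)}\,dt,\ \int_{\Lambda_k}\frac{D_t^{\theta'}}{I(\theta')}\,dt\Big)=\frac{N}{KI(\theta)}+O(1),
\]
and this may be differentiated in $\theta'$. The leading term does not depend on $\theta'$, which gives both assertions on the covariances.

Finally, $\sum_kF'(\bar c_{(k)})\delta_k=O_P(\sqrt K)$, and the last two terms of \eqref{Zdec} contribute $\Op(KN^{-1/2})$ in total. So the expression in (iii) is $K^{-1/2}\sum_kF'(\bar c_{(k)})m_k^1+o_P(1)$. The summands are martingale differences that satisfy Lyapunov's condition, and their conditional variances add up to $\cV+o_P(1)$. Being double Wiener integrals, they are conditionally orthogonal to the increments of $(W,W'')$, and to those of every bounded martingale orthogonal to $(W,W'')$. These are the hypotheses of the stable martingale limit theorem \cite[Theorem IX.7.28]{JS}, which gives (iii).
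\end{proof}

\section{Posterior contraction}\label{app:contr}

Let $G$ solve $G'=s(G)$, and put $f=G^{-1}(v)$, $h=G^{-1}(c)$ and $\cD=G^{-1}(\Theta)$. Under the prior, $f$ has constant diffusion coefficient $a$. Let $\mathbb W_a$ be the law of $x+a\widetilde W$, with $x$ distributed according to Lebesgue measure. By the formulas of Girsanov and It\^o, the prior is proportional to $e^{\omega_a(f)}\,\mathbb W_a(df)\,\pi(da)$ on the paths that stay in $\cD$, where
\[
\omega_a(f)=\omega^0(a,f_0)+\omega^1(a,f_1)+\int\omega^2(a,f_t)\,dt
\]
for smooth functions $\omega^i$.

It is convenient to remove the constraint. Extend $\omega^i$, $F$ and $G$ to bounded smooth functions with bounded derivatives, in such a way that $G'>0$ on $\mathbb R$ and $\inf G>0$. Define
\[
L(f)=\ell_n(G(f))-N\int\dist(f_t,\cD)^2dt,\qquad
\widetilde\Pi(da,df)\propto e^{L(f)+\omega_a(f)}\,\mathbb W_a(df)\,\pi(da).
\]
Then $\Pi_n$ is $\widetilde\Pi$ conditioned on $f$ staying in $\cD$. Let $\widetilde\Pi_a$ and $\tE$ denote probability and expectation under $\widetilde\Pi$, given $a$. The derivative of $L$ in a direction $U$ is $\int U_t\cL_t\,dt$, where
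\[
\cL_t=G'(f_t)\hat S_t[G(f)]-N\,\partial_x\{\dist(x,\cD)^2\}\big|_{x=f_t}.
\]
We measure the regularity of $f$, and its distance from the truth, by
\[
\cR(f)=1+N^{1/4}\|f-h\|_\infty+\sup_{t,u}\frac{|f_t-f_u|}{(|t-u|+N^{-1})^{1/2}} .
\]

\begin{lem}\label{contr}
For every $q$, we have $\tE\cR^q\prec1$, uniformly in $a$. Consequently $TV(\Pi_n,\widetilde\Pi)\stackrel{P}{\to}0$.
\end{lem}

\begin{proof}
Fix $\epsilon\in(0,1/10)$, and put $\delta=1/\lceil N^{1/2+2\epsilon}\rceil$, so that $N\delta^2\sim N^{-4\epsilon}$. Let
\[
\mathsf b(x,x')=G'(x)I(G(x))\{G(x)-G(x')\}+\partial_x\{\dist(x,\cD)^2\} .
\]
This function is Lipschitz. Its two terms have the sign of $x-x'$ or vanish, and $C^{-1}\le\mathsf b(x,x')/(x-x')\le C$ for $x\in\mathbb R$ and $x'\in\cD$.

Let $e$ be a hat function of height one, possibly cut at $0$ or $1$, whose support $\Lambda$ has length at most $2\delta$. It is a mixture of indicators of intervals. By \eqref{holder}, \eqref{Zdef} and Lemmas~\ref{local}(i), \ref{jumps} and \ref{noise}(i), the following holds with probability tending to one, for all such $e$, all $f$, all $x\in\mathbb R$ and all $t\in\Lambda$:
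\begin{equation}\label{hat}
\Big|\int e\,\cL+N\mathsf b(x,h_t)\int e\,\Big|\le N^\epsilon\Big(N\delta\sup_{\dist(u,\Lambda)\le\varrho}|f_u-x|+\sqrt{N\delta}\Big).
\end{equation}
We work on this event, and assume also that $|h_t-h_u|\le N^\epsilon(|t-u|+N^{-1})^{1/2}$ for all $t,u$.

Write $f=\sum_kx_ke_k+a\sum_{j\ge0}\sum_kz_{jk}e_{jk}$. Here $x_k=f_{k\delta}$, the $e_k$ are the hat functions of the grid of mesh $\delta$, and the $e_{jk}$ are the Schauder functions of width $2^{-j}\delta$ and height $\frac12\sqrt{2^{-j}\delta}$. Under $\mathbb W_a$, the $z_{jk}$ are i.i.d.\ standard normal. The vector $(x_k)$ is independent of them, and has density proportional to $\exp\{-\sum_k(x_k-x_{k-1})^2/(2a^2\delta)\}$. Put $g_k=x_k-h_{k\delta}$ and
\[
\rho=\max\Big\{\max_k\frac{|g_k|}{N^{2\epsilon}\sqrt\delta},\ \max_{j,k}\frac{|z_{jk}|}{1+j}\Big\}.
\]
The maximum is attained almost everywhere, and the Schauder part of $f$ is bounded by $C\rho\sqrt\delta$. Suppose that $\rho\ge N^{4\epsilon}$, so that $\|f-h\|_\infty\le CN^{2\epsilon}\rho\sqrt\delta$. We show that a fixed move of an extremal coordinate increases the posterior density by a large factor.

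\emph{Case 1: $|z_{jk}|=(1+j)\rho$.} Move $z_{jk}$ by one unit toward zero. The log prior density increases by $|z_{jk}|-\frac12$. By \eqref{hat} with $x=h_t$, the function $L+\omega_a$ changes by at most
\[
C\sqrt\delta\,N^\epsilon\big(N^{1+2\epsilon}\delta^{3/2}\rho+\sqrt{N\delta}\big)\le C(N^{-\epsilon}\rho+1).
\]
For large $n$, the log posterior density therefore increases by at least $(1+j)\rho/2$.

\emph{Case 2: $|g_k|=N^{2\epsilon}\rho\sqrt\delta$.} By symmetry, let $g_k>0$. Put $\mathsf d=\sum_{k'}(g_k-g_{k'})$, where $k'$ runs over the neighbors of $k$. Each summand is nonnegative. Lower $x_k$ by $\sqrt\delta$. Along the way, the derivative of the log prior density in $x_k$ is at most
\[
-\mathsf d/(a^2\delta)+CN^\epsilon\delta^{-1/2}.
\]
Apply \eqref{hat} with $e=e_k$, $t=k\delta$, and $x$ the initial value of $x_k$. The supremum there is at most $C(\mathsf d+\rho\sqrt\delta)$, because $N^{2\epsilon}\varrho\le\delta$. So the derivative of $L+\omega_a$ is at most
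\[
-C^{-1}N\delta g_k+CN^\epsilon\{N\delta(\mathsf d+\rho\sqrt\delta)+\sqrt{N\delta}\}.
\]
The two terms in $\mathsf d$ have a nonpositive sum, since $N^{1+\epsilon}\delta^2\to0$. Hence the log posterior density increases by at least
\[
C^{-1}N^{-2\epsilon}\rho-CN^{-3\epsilon}\rho-CN^\epsilon\ge N^{-3\epsilon}\rho .
\]

If a fixed translation of one coordinate multiplies the density by at least $e^{A}$ throughout a set, then that set has probability at most $e^{-A}$. We sum this bound over the extremal coordinate and its sign, noting that level $j$ has $2^j/\delta$ coordinates. This gives
\[
\widetilde\Pi_a(\rho\ge x)\le C\delta^{-1}\exp(-N^{-3\epsilon}x),\qquad x\ge N^{4\epsilon}.
\]

It remains to compare $\cR$ with $\rho$. For $|t-u|\ge\delta$, we use $|f_t-f_u|\le|h_t-h_u|+2\|f-h\|_\infty$. For $|t-u|<\delta$, the piecewise linear part of $f$ has slope at most $CN^{2\epsilon}(1+\rho)\delta^{-1/2}$, and level $j$ of the Schauder series contributes at most $C\rho(1+j)\min\{\sqrt{2^{-j}\delta},\,|t-u|/\sqrt{2^{-j}\delta}\}$. Thus $\cR\le N^{3\epsilon}(1+\rho)$ for large $n$. Since $\epsilon$ is arbitrary, the moment bound follows. If $f$ leaves $\cD$, then $\cR\ge N^{1/4}/C$, which gives the last assertion.
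\end{proof}

From now on, a bound $A\prec A'$ for a quantity that depends on $f$ may contain a factor $\cR(f)^q$, with $q$ fixed. By Lemma~\ref{contr}, it then implies $\tE|A|\prec A'$. All quantities below are bounded by powers of $N\cR$. Such bounds are therefore automatic when $f$ leaves $\cD$, and we need only check them for $f$ inside $\cD$.

\section{The linearized problem}\label{app:lin}

Let $\bar h=G^{-1}(\bar c)$, and write $\bar Q_t=Q(\bar c_t)$. Define
\[
\iota_t=I(\bar c_t)s(\bar c_t)^2,\qquad
\zeta_t=\frac{Z_t(\bar c_t)}{Ns(\bar c_t)},\qquad
\chi_t=\frac{\partial_\theta Z_t(\bar c_t)}{N},\qquad y=\bar h+\zeta .
\]
Let $\Gamma(t,u)$ be the Green function of $-a^{-2}\partial_t^2+N\iota_t$ on $[0,1]$, with Neumann boundary conditions. We use the same letter for its integral operator. The operator $\mathsf P\Psi=N\Gamma(\iota\Psi)$ satisfies $\mathsf P1=1$. Put
\[
\hat f=\mathsf Py,\qquad\hat g=\hat f-\bar h,\qquad d=f-\hat f .
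\]
The function $\hat f$ does not depend on $f$, and it solves
\begin{equation}\label{ode}
N\iota\,(y-\hat f)=-a^{-2}\hat f'',\qquad\hat f'_0=\hat f'_1=0 .
\end{equation}
It is locally a two-sided exponential smoother, of the kind familiar from spot volatility estimation \cite{FN}.

\subsection{Preliminary bounds}

By the maximum principle, $\Gamma$ is dominated by the explicit Green function in which $\iota$ is replaced by a constant lower bound. Integrating the differential equation from an endpoint then bounds the derivative. We obtain
\begin{equation}\label{green}
0\le\sqrt N\,\Gamma(t,u)\le Ce^{-\lambda\sqrt N|t-u|},\qquad|\partial_t\Gamma(t,u)|\le Ce^{-\lambda\sqrt N|t-u|}.
\end{equation}
Define the norms
\[
\|\Psi\|_*=\sup_{|\Lambda|\le N^{-1/2}}\sqrt N\,\Big|\int_\Lambda\Psi\Big|,\qquad
\|U\|_\sharp=\|U\|_\infty+N^{-1/2}\|U'\|_\infty .
\]
Then
\begin{equation}\label{dual}
\Big|\int U\Psi\Big|\le C\|U\|_\sharp\|\Psi\|_*,\qquad\|N\Gamma\Psi\|_\sharp\le C\|\Psi\|_* .
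\end{equation}
Indeed, integration by parts on intervals of length about $N^{-1/2}$ gives the first bound. Together with \eqref{green}, it also gives the supremum bound for $U=N\Gamma\Psi$. On such an interval, the mean of $U'$ is at most $C\sqrt N\|U\|_\infty$, and its oscillation is controlled by $U''=a^2N(\iota U-\Psi)$.

On an interval of length $N^{-1/2}$, replacing $\bar c$ by one of its values changes $\bar Q\,\partial_\theta^jZ(\bar c)$ by $\Op(N^{3/4})$. So Lemma~\ref{noise}(i) gives
\begin{equation}\label{star}
\|\bar Q\zeta\|_*+\|\bar Q\chi\|_*\prec N^{-1/4}.
\end{equation}

Call a function $U$ \emph{small} if $\|U\|_\infty\prec N^{-1/4}$ and its oscillation on each block is $\Op(N^{-1/3})$. The function $f-\bar h$ is small, and so is any $U$ with $\|U\|_\sharp\prec N^{-1/4}$. If $\Psi_t-\Psi_u\prec N^{-1/4}+|t-u|^{1/2}$, then \eqref{green} and $\mathsf P1=1$ give $\mathsf P\Psi-\Psi\prec N^{-1/4}$ and $(\mathsf P\Psi)'\prec N^{1/4}$. Together with \eqref{dual} and \eqref{star}, this shows that $\hat f'\prec N^{1/4}$, and that $\hat g$ and $d$ are small. It also shows that $\mathsf PV(f)-V(f)$ is small when $V$ is smooth with bounded derivatives.

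\begin{lem}\label{small}
Let $\mathsf r=\cL-N\iota\,(y-f)$. If $U$ and $U_1$ are small, then
\[
\int\bar Q\,UU_1\,\partial_\theta^jZ(\bar c)\prec N^{5/12},\qquad\int U\mathsf r\prec N^{5/12}.
\]
\end{lem}

\begin{proof}
Replacing $UU_1$ by one of its values on each block costs $\Op(N\cdot N^{-1/4-1/3})$. By Lemma~\ref{noise}(i), what remains is $\Op(KN^{-1/2}\sqrt{N/K})=\Op(N^{1/3})$. This proves the first bound.

Let $v=G(f)$. Lemmas~\ref{local}(i) and \ref{jumps} give $\cL_t=s(v_t)S_t(v_t)+\Op(\cE_t+\sqrt N)$. We insert \eqref{Zdef}, expand in $f_t$ around $\bar h_t$, and use $c-\bar c\prec N^{-1/3}$. The result is
\[
\mathsf r_t=(f_t-\bar h_t)\,s(\bar c_t)\,\partial_\theta(sIZ_t)(\bar c_t)+\Op(\cE_t+N^{2/3}).
\]
The second bound now follows from the first and from Lemma~\ref{jumps}.
\end{proof}

\subsection{Quadratic functionals}

Put $\iota_t^*=I(c_t)s(c_t)^2$, and let $\eta_t^2=\gamma_t^2/s(c_t)^2$ be the spot variance of $h$.

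\begin{lem}\label{lln}
The following limits hold in probability, uniformly in $a\in[\underline a,\overline a]$:
\begin{align*}
\sqrt N\int\bar Q_t\iota_t\Gamma(t,t)\,dt\quad\text{and}\quad\sqrt N\int\bar Q\iota\,\hat g\zeta
&\ \longrightarrow\ \frac a2\int Q(c)\sqrt{\iota^*},\\
\sqrt N\int\bar Q\iota\,\hat g^2\quad\text{and}\quad\frac1{a^2\sqrt N}\int\bar Q\,(\hat f')^2
&\ \longrightarrow\ \frac14\int Q(c)\sqrt{\iota^*}\Big(a+\frac{\eta^2}a\Big),\\
\sqrt N\int\bar Q\,\hat g\chi&\ \longrightarrow\ 0 .
\end{align*}
\end{lem}

\begin{proof}
\emph{Step 1: reduction to block variables.} On $\Lambda_k$, put $\zeta^\circ=\sqrt{K/N}\,m_k^1/s(\bar c_{(k)})$ and $\chi^\circ=\sqrt{K/N}\,m_k^2$. Both are $\Op(N^{-1/6})$. Let $y^\circ=\bar h+\zeta^\circ$, $f^\circ=\mathsf Py^\circ$ and $g^\circ=f^\circ-\bar h$.

By Lemma~\ref{noise}, the integral of $\zeta-\zeta^\circ$ is $\Op(N^{-1})$ over a block, and $\Op(N^{-5/6})$ over a subinterval of a block. So $\|\iota(\zeta-\zeta^\circ)\|_*\prec N^{-1/3}$, and $\|\hat f-f^\circ\|_\sharp\prec N^{-1/3}$ by \eqref{dual}. By \eqref{dual} and \eqref{star}, replacing $\hat f$ by $f^\circ$ changes the expressions in the lemma by $\Op(N^{-1/12})$. The oscillation of $g^\circ$ on a block is $\Op(N^{-5/12})$, and therefore
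\[
\sqrt N\int\bar Q\,g^\circ(\zeta-\zeta^\circ)\prec\sqrt N\,K\big(N^{-1/4}N^{-1}+N^{-5/12}N^{-5/6}\big)\le CN^{-1/12}.
\]
The same holds for $\chi$. So we may work with $f^\circ,g^\circ,\zeta^\circ,\chi^\circ$. The normalized integrands are then $\Op(N^{1/12})$ pointwise. With $\Delta=N^{-1/2}\log^2n$, we may thus discard the times $t\notin[2\Delta,1-2\Delta]$.

\emph{Step 2: freezing the coefficients.} Fix $t$, and put $t'=t-2\Delta$ and $\kappa=a\sqrt{N\iota_{t'}^*}$. On $[t-\Delta,t+\Delta]$,
\[
f^\circ-\kappa^{-2}(f^\circ)''=y^\circ+(\iota/\iota_{t'}^*-1)(y^\circ-f^\circ)=y^\circ+\Op(N^{-5/12}).
\]
On this window, let $e(u)=\frac12e^{-\kappa|u-t|}$ and $\tilde e(u)=\operatorname{sgn}(u-t)\,e(u)$. Integrate the last display against $\kappa e$ and $\kappa\tilde e$, and integrate by parts. The boundary terms are smaller than any power of $N$. Up to errors $\Op(N^{-5/12})$, we get for almost every $t$
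\begin{equation}\label{forms}
g_t^\circ=\int\tilde e\,d\bar h+\kappa\int e\,\zeta^\circ,\qquad
\kappa^{-1}(f^\circ)'_t=\int e\,d\bar h+\kappa\int\tilde e\,\zeta^\circ .
\end{equation}
The same argument applied to $\Gamma(\cdot,t)$ gives $N\iota_t\Gamma(t,t)=\kappa/2+\Op(N^{1/4})$, which proves the first limit. In the other expressions, the errors in \eqref{forms} contribute $\Op(N^{-1/12})$. Replacing the weights $\bar Q_t$ and $\iota_t$ by $Q(c_{t'})$ and $\iota^*_{t'}$ costs no more than that.

\emph{Step 3: conditional means.} The jump of $\bar h$ at $(k+1)/K$ is $K^{-1/2}m_k^0+O(K^{-1})$, where $m_k^0$ is $\sqrt K$ times the increment of the martingale part of $h$ over $\Lambda_k$. The terms $O(K^{-1})$ contribute $O(N^{-1/2})$ to \eqref{forms} and can be dropped. The right sides of \eqref{forms} are then linear forms in the martingale differences $(m_k^0,m_k^1)$. Their coefficients are $\cG_{t'}$-measurable and of order $K^{-1/2}e^{-\kappa|t-k/K|}$.

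Given $\cG_{t'}$, the variables $m_k^0$ and $m_k^1$ have variances $\eta_{t'}^2$ and $1/I(c_{t'})$, and $m_k^0,m_k^1,m_k^2$ are pairwise uncorrelated, all up to an error
\[
\epsilon_t=o(1)+C\,E[\mathrm{osc}_t^2\mid\cG_{t'}]^{1/2}.
\]
Here $\mathrm{osc}_t$ is the oscillation of $(c,\tilde\sigma,\tilde\sigma')$ on $[t-2\Delta,t+2\Delta]$. This follows from Lemma~\ref{noise}(ii), because $m_k^0$ with frozen coefficients is a single Wiener integral, and so is orthogonal to double ones. The error does not depend on $a$, and $E\int\epsilon_t\,dt\to0$ since the coefficients are bounded and c\`adl\`ag.

As $\kappa/K\to0$, sums over blocks may be replaced by integrals. We have $\int e^2\sim1/(4\kappa)$ and $\kappa^2/(N\iota_{t'}^*)=a^2$. So, up to $O(\epsilon_tN^{-1/2})$, both forms in \eqref{forms} have conditional second moment
\[
\frac{\eta_{t'}^2+a^2}{4\kappa}.
\]
In the products of the first form with $\zeta_t^\circ$ and with $\chi_t^\circ$, only the block containing $t$ contributes. To the same accuracy, their conditional means are
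\[
\frac{\kappa}{2K}\cdot\frac{K}{N\iota_{t'}^*}=\frac{\kappa}{2N\iota_{t'}^*}\qquad\text{and}\qquad0 .
\]
Multiplying by the weights and integrating over $t$ gives the stated limits.

\emph{Step 4: fluctuations.} Each normalized product is $\cG_{t+2\Delta}$-measurable and has $L^q$ norm $O(N^{1/12})$. After centering given $\cG_{t-2\Delta}$, its values along any arithmetic progression of step $4\Delta$ are martingale differences. By Burkholder's inequality, the centered integral has $L^q$ norm $O(\sqrt\Delta\,N^{1/12})$. It is therefore $\Op(N^{-1/6})$, uniformly in $a$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:main}

Define
\[
\hat\psi=\psi^*+\frac1N\int F'(\bar c_t)Z_t(\bar c_t)\,dt,\qquad
\Xi=\sqrt N\{\psi(G(f))-\hat\psi\},
\]
and
\[
\mathcal B_a(Q)=\frac14\int Q(c)\sqrt{\iota^*}\Big(a-\frac{\eta^2}a\Big),
\]
so that $B=\mathcal B_{a_*}(\beta)$. Let $\varphi$ range over the $C^1$ functions with $|\varphi|\le1$ and $|\varphi'|\le1$. For functionals of $f$, we write $A\simeq A'$ if $\tE[\varphi(\Xi)(A-A')]=o_P(\sqrt N)$, uniformly in $a$ and $\varphi$. All the $o_P$ terms below are uniform in this sense.

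\subsection{Integration by parts}

Let $D_u$ denote the derivative with respect to $f$ in the direction $\Gamma(\cdot,u)$. By the Cameron--Martin formula, the logarithmic derivative of $\mathbb W_a$ in this direction is
\[
-a^{-2}\int\partial_t\Gamma(t,u)\,df_t=-f_u+(\mathsf Pf)_u .
\]
Also, $D_uL=(\Gamma\cL)_u=\hat f_u-(\mathsf Pf)_u+(\Gamma\mathsf r)_u$. So the logarithmic derivative of $\widetilde\Pi_a$ is $-d_u+(\Gamma\mathsf r)_u+D_u\omega_a$. By \eqref{green}, $\int|D_u\omega_a|\,du\le C/N$.

Let $\Psi_u$ be a smooth function of $f_u$, with $\|\Psi\|_\infty\prec N$, and put $U=\Gamma\Psi$. For each $u$, we integrate $\varphi(\Xi)\Psi_u$ by parts along $\Gamma(\cdot,u)$. This is a one-dimensional integration by parts, and all terms are integrable by Lemma~\ref{contr}. Integrating the result over $u$ gives
\begin{equation}\label{ibp}
\tE\Big[\varphi(\Xi)\Big(\int\Psi d-\int U\mathsf r-\int D_u\Psi_u\,du\Big)\Big]
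=\sqrt N\,\tE\Big[\varphi'(\Xi)\int(F\circ G)'(f)\,U\Big]+\Op(1).
\end{equation}
If $\|\Psi\|_*\prec N^{3/4}$, then $U$ is small by \eqref{dual}. In that case the right side is $\Op(N^{1/4})$, and $\int U\mathsf r\prec N^{5/12}$ by Lemma~\ref{small}. This has two consequences:
\begin{align}
\int\Psi d&\simeq0\quad\text{if $\Psi$ does not depend on $f$, }\|\Psi\|_\infty\prec N\text{ and }\|\Psi\|_*\prec N^{3/4},\label{lin}\\
N\int\bar Q\iota\,d^2&\simeq N\int\bar Q_t\iota_t\Gamma(t,t)\,dt.\label{quad}
\end{align}
For the second, we have taken $\Psi=N\bar Q\iota d$.

Now let $V$ be smooth with bounded derivatives, and take $\Psi=N\iota V(f)$. Then $U=\mathsf PV(f)$, and $U-V(f)$ is small. By Lemma~\ref{small} and the definition of $\mathsf r$,
\[
\int\Psi d-\int U\mathsf r\simeq N\int\iota\,V(f)(y-\hat f)-\int V(f)\cL .
\]
Write $V(f)=V(\hat f)+V'(\bar h)d+U_1d$, where $U_1=\int_0^1\{V'(\hat f+xd)-V'(\bar h)\}\,dx$ is small, and recall that $y-\hat f=\zeta-\hat g$. The second term of this expansion is negligible by \eqref{star} and \eqref{lin}, and the third by Lemma~\ref{small}. For the first term we use \eqref{ode}, which gives
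\[
N\int\iota\,V(f)(y-\hat f)\simeq a^{-2}\int V'(\hat f)(\hat f')^2\simeq a^{-2}\int V'(\bar h)(\hat f')^2 .
\]
Moreover, $\int D_u\Psi_u\,du\simeq N\int V'(\bar h_t)\iota_t\Gamma(t,t)\,dt$. We insert these relations in \eqref{ibp} and apply Lemma~\ref{lln}. Since $\frac a2-\frac14(a+\eta^2/a)=\frac14(a-\eta^2/a)$, the result is
\begin{equation}\label{first}
\frac1{\sqrt N}\tE\Big[\varphi(\Xi)\int V(f)\cL\Big]
=-\tE[\varphi'(\Xi)]\int F'(c)s(c)V(h)-\tE[\varphi(\Xi)]\,\mathcal B_a(V'\circ G^{-1})+o_P(1).
\end{equation}

\subsection{The score in the least favorable direction}

Choose $V$ such that $V\circ G^{-1}=F'/(Is)$ on $\overline\Theta$. Then $\int F'(c)s(c)V(h)=\cV$. We now evaluate the left side of \eqref{first} directly. With $v=G(f)$, Lemmas~\ref{local}(ii) and \ref{jumps} give
\[
\int V(f)\cL=\int\frac{F'(v_t)}{I(v_t)}\hat S_t[v]\,dt=\int F'(v_t)\{N(c_t-v_t)+Z_t(v_t)\}\,dt+\Op(N^{r/2}).
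\]
Put $g=f-\bar h$ and $Q=F''/I$, so that $\bar Q\iota=F''(\bar c)s(\bar c)^2$. Since $v-c=s(\bar c)g+\Op(N^{-1/3})$, Taylor's formula yields
\[
N\int F'(v)(c-v)=N\{\psi^*-\psi(v)\}-\frac N2\int\bar Q\iota\,g^2+\Op(N^{5/12}).
\]
Next we expand $F'(v_t)Z_t(v_t)$ in $f_t$ around $\bar h_t$. The second-order term is covered by Lemma~\ref{small}, and the remainder is $\Op(N^{1/4})$. Hence
\[
\int F'(v_t)Z_t(v_t)\,dt=N(\hat\psi-\psi^*)+N\int\bar Q\iota\,g\zeta+N\int(sF')(\bar c)\,g\chi+\Op(N^{5/12}).
\]
Now substitute $g=\hat g+d$. The terms that are linear in $d$ are negligible by \eqref{star} and \eqref{lin}, and the quadratic one is given by \eqref{quad}. As $r<1$, we obtain
\[
\int V(f)\cL\simeq-\sqrt N\,\Xi+N\int\bar Q_t\iota_t\Big(\hat g_t\zeta_t-\frac{\hat g_t^2}2-\frac{\Gamma(t,t)}2\Big)dt+N\int(sF')(\bar c)\,\hat g\chi .
\]
By Lemma~\ref{lln}, and because $\frac a2-\frac18(a+\eta^2/a)-\frac a4=\frac18(a-\eta^2/a)$,
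\begin{equation}\label{second}
\int V(f)\cL\simeq\sqrt N\,\big\{-\Xi+\mathcal B_a\big(F''/(2I)\big)\big\}.
\end{equation}

On $\overline\Theta$, we have
\[
V'\circ G^{-1}+\frac{F''}{2I}=s\,\Big(\frac{F'}{Is}\Big)'+\frac{F''}{2I}=\beta .
\]
Comparing \eqref{first} with \eqref{second} therefore gives
\[
\sup_{a,\varphi}\Big|\tE\big[(\Xi-\mathcal B_a(\beta))\,\varphi(\Xi)-\cV\varphi'(\Xi)\big]\Big|\stackrel{P}{\to}0 .
\]
Stein's bound \cite[\S3.3]{NP} states that the total variation distance between an integrable variable $\xi_0$ and the standard normal law is at most the supremum of $|E[\varphi'(\xi_0)-\xi_0\varphi(\xi_0)]|$ over the $C^1$ functions with $|\varphi|\le\sqrt{\pi/2}$ and $|\varphi'|\le2$. Since $\cV$ is bounded away from zero and infinity, we conclude that
\begin{equation}\label{cond}
\sup_aTV\Big(\widetilde\Pi_a(\Xi\in\cdot\,),\ \mathcal N\big(\mathcal B_a(\beta),\cV\big)\Big)\stackrel{P}{\to}0 .
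\end{equation}

\subsection{The volatility of volatility}

Let $\mathcal M(a)=\int e^{L+\omega_a}\,d\mathbb W_a$. Writing $f=x+a\widetilde W$ and differentiating in $a$ gives
\[
a\,\partial_a\log\mathcal M(a)=\tE\int(f_t-f_0)\cL_t\,dt+\Op(1).
\]
The measure $\mathbb W_a$ is invariant under the addition of constants. Integration by parts in that direction gives $\tE[f_0\int\cL]\prec1$. By \eqref{first} with $V(x)=x$ and $\varphi\equiv1$, we therefore have
\[
N^{-1/2}\,a\,\partial_a\log\mathcal M(a)=-\mathcal B_a(1)+o_P(1).
\]
So, up to an additive term that does not depend on $a$, the function $N^{-1/2}\log\mathcal M(a)$ converges uniformly in probability to
\[
-\frac14\int\sqrt{\iota^*}\Big(a+\frac{\eta^2}a\Big).
\]
By \eqref{astar}, the unique maximizer of this function on $[\underline a,\overline a]$ is $a_*$. The law $\pi$ charges every neighborhood of $a_*$, so the marginal of $a$ under $\widetilde\Pi$, which is proportional to $\mathcal M(a)\pi(da)$, concentrates at $a_*$. With Lemma~\ref{contr}, this proves (i).

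The function $a\mapsto\mathcal B_a(\beta)$ is continuous. Hence (i), \eqref{cond} and Lemma~\ref{contr} give
\[
TV\Big(\Pi_n^\psi,\ \mathcal N\big(\hat\psi+B/\sqrt N,\ \cV/N\big)\Big)\stackrel{P}{\to}0 .
\]
In particular, $\tilde\psi_n=\hat\psi+B/\sqrt N+o_P(N^{-1/2})$. This proves (ii), and (iii) follows from Lemma~\ref{noise}(iii).\qed

\end{document}
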